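# Complex Zeros and the Lifespan of the Discretized Parabolic Monge–Ampère PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb and Liang proposed the explicit discretization of the parabolic Monge–Ampère PDE as a generative model, and proved regret bounds that hold as long as the iterates are strongly convex. We ask how long the iterates stay convex, and we find the exact asymptotics. Start from the identity map on the line, with a Gaussian reference and step-size $\eta\to0$. For a class of targets that includes generic finite Gaussian mixtures, convexity is lost after $(1.439\ldots+o(1))\,\delta/\sqrt\eta$ steps. Here $\delta$ is the distance from the real axis to the nearest complex zero of the target density. Until that moment the generated law stays asymptotically equal to the reference. The proof follows a front of complex singularities from the zero to the real axis. The same law holds in every dimension for mixtures of two isotropic Gaussians with a common variance.

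## 1 Introduction

A Brenier map from a reference law $\nu=e^{-g}$ to a target $\mu=e^{-f}$ generates a sample in one evaluation. Deb and Liang [5] proposed to learn this map by the iteration

$$\psi_{k+1}=\psi_k+\eta\,\big(\log\det\nabla^2\psi_k+g-f\circ\nabla\psi_k\big),\qquad \rho_k:=(\nabla\psi_k)\#\nu. \tag{1}$$

Their regret analysis does not require a log-concave target. It requires instead that every $\psi_k$ be strongly convex. They verify this for univariate Gaussians, and suggest that small steps preserve convexity in general.

This raises a basic question: *for how many steps can (1) be run?* Take $\psi_0(y)=|y|^2/2$. Define the *lifespan* $N(\eta)$ as the first $k$ at which $\nabla^2\psi_k$ fails to be positive definite at some point. On the line, the next iterate is then undefined. For targets such as Gaussian mixtures, we prove two facts as $\eta\to0$.

(i) *Sharp lifespan.* We have $N(\eta)\sim\delta/(c_*\sqrt\eta)$, where $\delta$ is the distance from $\mathbb R$ to the complex zeros of $e^{-f}$ and

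$$c_*:=\max_{\zeta>0}\frac{\log|1-\zeta^2|}{\zeta}=0.6948\ldots \tag{2}$$

(ii) *No progress.* All the laws $\rho_k$ with $k<N(\eta)$ converge to the reference $\nu$.

Smaller steps therefore increase the number of iterations but shorten the total time $\eta N(\eta)$. This happens in exact arithmetic. It also happens for strongly log-concave mixtures that are arbitrarily close to a Gaussian.

Linear instability of explicit schemes at high frequency is classical [4]. On a fixed grid, as in [13], a sufficiently small step removes it. Iteration (1) has no grid. The continuous flow converges in suitable compact settings [8], where it is also approximated by the Sinkhorn algorithm [2]. The closest work to ours is that of Xu and Li [14, 15]. They show that forward Euler for the Wasserstein gradient flow of the KL divergence can halt, either because a step is not injective or because the data have finitely many derivatives. Our data are analytic, and any fixed number of steps succeeds when $\eta$ is small. We know of no earlier sharp lifespan law for such schemes.

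Our proof has three parts.

1. Near a zero of the density, (1) reduces to a universal recursion on rational functions. We show that the disturbance it creates spreads at speed $c_*$.
2. We show that the resulting front cannot slow down on its way to the real axis.
3. The front arrives as a wave of a single frequency, and we show that such a wave must destroy convexity.

Several ideas are borrowed. Tracking a strip of analyticity goes back to [12], and (2) is a linear spreading speed in the sense of [11]. Inner problems at complex singularities and weighted norms on Borel transforms are standard in exponential asymptotics [9, 3]. Lemma 4.1 adapts the logarithmic convexity method of Agmon and Nirenberg [1]. The last stage follows the usual passage from linear to nonlinear instability [7, 6].

### 1.1 Organization

Section 2 states the main theorem. Section 3 studies the recursion near a zero. Section 4 follows the front and completes the proof. Section 5 gives the consequences for regret bounds and for higher dimensions. Proofs not given in the text are in the Appendix.

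### 1.2 Notations

We write $\hat F(\zeta)$ for the unitary Fourier transform and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. Let $\Sigma(D)=\{|\operatorname{Im}z|<D\}$, with $\Sigma(0)=\mathbb R$, and set

$$|F|_D:=\sup_{\Sigma(D)}|F|,\qquad \|F\|_D:=\|e^{D|\zeta|}\hat F\|.$$

By the Paley–Wiener theorem, $\|F\|_D$ is finite exactly when $F$ is holomorphic on $\Sigma(D)$ with bounded $L^2$ norms on horizontal lines. It then lies between the supremum of those norms and $\sqrt2$ times that supremum. For $0<s\le D$ and $i\le2$,

$$\|GF\|_D\le\sqrt2\,|G|_D\|F\|_D,\qquad \|F^{(i)}\|_{D-s}\le Cs^{-i}\|F\|_D,\qquad |F^{(i)}|_{D-s}\le Cs^{-i-1/2}\|F\|_D. \tag{3}$$

Constants $C$ may depend on $f$ and $g$, but not on $\eta$ or $k$. Throughout, $\varepsilon:=\sqrt\eta$.

The maximum in (2) is attained at a unique point $\zeta_*=3.19\ldots$. Indeed, for $\zeta>1$ the derivative has the sign of $2\zeta^2/(\zeta^2-1)-\log(\zeta^2-1)$. This expression is decreasing and changes sign in $(3,4)$.

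## 2 Lifespan of the Discretized PDE

Until Section 5.2 we work on the line. The reference $\nu$ is any Gaussian law, and $\psi_0(y)=y^2/2$.

**Assumption 2.1.** The target density $p=e^{-f}$ satisfies the following conditions.

(a) It is positive on $\mathbb R$ and extends to an entire function with at least one zero.

(b) There are $\kappa\in(0,1)$ and $C_0$ such that, for all real $x$ with $|x|$ large, $p$ has no zero on the disc $|y-x|\le\kappa|x|$, and $|f'|\le C_0|x|$ and $|f''|\le C_0$ on that disc.

(c) At least one of the zeros nearest to the real axis is simple.

By (b), each horizontal strip contains finitely many zeros. Hence
$$\delta:=\min\{|\operatorname{Im}y|:p(y)=0\}$$
is positive and is attained on a finite set $\mathcal Z$, which is symmetric under conjugation.

**Theorem 2.1.** *Under Assumption 2.1,*
$$\lim_{\eta\to0}\sqrt\eta\,N(\eta)=\frac{\delta}{c_*}\qquad\text{and}\qquad\lim_{\eta\to0}\ \max_{k<N(\eta)}W_2(\rho_k,\nu)=0.$$
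*The bound $\liminf\sqrt\eta\,N(\eta)\ge\delta/c_*$ needs only (a) and (b).*

### 2.1 Illustrative Example for Gaussian Mixtures

**Proposition 2.1.** *Every finite Gaussian mixture that is not itself Gaussian satisfies (a) and (b). If the weight of one component is varied and the others are rescaled, then (c) holds for all but countably many values of that weight. For two components with means $m_1\ne m_2$ and common variance $\sigma^2$, condition (c) always holds and $\delta=\pi\sigma^2/|m_1-m_2|$.*

The test case in [5, Section 6] is $\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$. It has $\delta=\pi/4$, so
$$N(\eta)\sim1.130\ldots/\sqrt\eta.$$
Unstable Hessians are reported there within five undistilled updates. Those runs use adaptive steps, so the theorem does not describe them literally. It does show that the iteration breaks down on this target without any rounding or estimation error.

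### 2.2 Rescaling

Put $y=\varepsilon z$ and define

$$q_k(z):=\varepsilon^{-1}\psi_k'(\varepsilon z)-z,\qquad w_k:=q_k',\qquad u_k:=1+w_k,\qquad\varphi_k:=w_k',$$
$$H_k(z):=g(\varepsilon z)-f\big(\varepsilon(z+q_k(z))\big).$$

Then $u_k(z)=\psi_k''(\varepsilon z)$, and (1) becomes

$$q_{k+1}=q_k+(\log u_k+H_k)',\qquad q_0=0. \tag{4}$$

This recursion is local and involves $f$ only through the meromorphic function $f'$. It therefore makes sense for complex $z$. Differentiating twice gives

$$\varphi_{k+1}=(1+\partial^2)\varphi_k+e_k,\qquad e_k:=-(w_k\varphi_k/u_k)''+H_k'''. \tag{5}$$

Equation (5) suggests the constant in Theorem 2.1. A singularity at height $\delta/\varepsilon$ should give frequency $\zeta$ an amplitude of about $e^{-\delta\zeta/\varepsilon}$. Each step multiplies this amplitude by $1-\zeta^2$. The first frequency to reach size one is $\zeta_*$, after $\delta/(c_*\varepsilon)$ steps.

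The next lemma controls the tails and the term $H_k$. Let $d(z)$ be the distance from $z$ to $\varepsilon^{-1}\mathcal Z$. Given $R$, call a point of $\Sigma(\delta/\varepsilon)$ *far* if $|\operatorname{Re}z|\ge R/\varepsilon$, and *near* otherwise.

**Lemma 2.1.** *Assume (a) and (b). There is $R$ such that the following holds for small $\varepsilon$.*

*(i) For $k\le(4\delta+1)/\varepsilon$, recursion (4) defines holomorphic functions around all far points. At these points,*
$$|q_k|\le C\varepsilon|z|,\qquad|w_k|+|z\varphi_k|\le C\varepsilon,\qquad|H_k''|+|zH_k'''|\le C\varepsilon^2.$$

*(ii) Suppose $q_k$ is holomorphic at a near point $z$, with $|u_k|\le2$ and $|q_k|\le\frac12(\delta/\varepsilon-|\operatorname{Im}z|)$ there. Then, with $d=d(z)$,*
$$|H_k'|\le\frac Cd,\qquad|H_k''|\le C\Big(\frac1{d^2}+\frac{|\varphi_k|}d\Big),\qquad|H_k'''|\le C\Big(\frac1{d^3}+\frac{|\varphi_k|}{d^2}+\frac{|\varphi_k'|}d\Big).$$

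## 3 The Iteration Near a Complex Zero

Center (4) at a simple zero of $p$ and let $\varepsilon\to0$. The limit is a recursion on odd rational functions that does not depend on the target:

$$\mathsf q_{k+1}=\mathsf q_k+\big(\log(1+\mathsf q_k')+\log(z+\mathsf q_k)\big)',\qquad\mathsf q_0=0. \tag{6}$$

**Remark 3.1.** The first iterate is $\mathsf q_1=1/z$. The linearization of the increment in (6) is $q\mapsto q''+(q/z)'$, and it annihilates $1/z$. Linearizing (6) therefore predicts no instability at all. The growth proved below is seeded by the nonlinear terms, and we must rule out cancellation among them.

Expand $\mathsf q_k=\sum_{n\ge0}c_{k,n}z^{-2n-1}$ at infinity. Define its Borel transform and the primitive of that transform by

$$Q_k(\sigma):=\sum_{n\ge0}\frac{c_{k,n}\sigma^{2n}}{(2n)!}=\frac1{2\pi i}\oint\mathsf q_k(z)e^{\sigma z}dz,\qquad P_k(\sigma):=\int_0^\sigma Q_k,$$

where the contour surrounds all poles. The real frequency $\zeta$ corresponds to $\sigma=i\zeta$.

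**Lemma 3.1.** *As $k\to\infty$:*

*(i) $P_k(1)\ge2^ke^{-o(k)}$.*

*(ii) $|P_k(i)|\le e^{o(k)}$. Moreover, there is a connected open set $\mathcal U\subset\{|1+\sigma^2|>1\}$, containing $1$ and $i[2,\zeta_*]$, on which $|P_k(\sigma)|\le|1+\sigma^2|^ke^{o(k)}$ uniformly.*

Part (i) comes from positivity of the coefficients $c_{k,n}$, which gives no direct lower bound at imaginary $\sigma$. However, it shows that (ii) is sharp at an interior point of $\mathcal U$. The maximum principle then carries this sharpness around the lemniscate $|1+\sigma^2|=1$ to the imaginary axis, with the following result.

**Proposition 3.1.** *Let $c<c_*$ and let $k$ be large enough. Suppose $b\ge0$, $\mathsf q_k$ has no pole in $\{\operatorname{Im}z<-b\}$, and $\|\mathsf q_k''(\cdot-it)\|\le1$ for all $t>b$. Then $b\ge ck$.*

## 4 Front Propagation and Loss of Convexity

### 4.1 Tracking the Front

We locate the front by a slowly decreasing threshold. Fix a large constant $B$, and put
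$$a_k:=(B+k)^{-3/4},\qquad D_0:=\delta/\varepsilon-B.$$
While $D_k\ge2$, let $D_{k+1}$ be the largest $D\in[0,D_k-\frac14]$ with $\|\varphi_{k+1}\|_D\le a_{k+1}$. Let $\bar k\le4\delta/\varepsilon$ be the first index with $D_{\bar k}<2$. The speed, depth and normalized spectrum of the front are

$$v_k:=D_k-D_{k+1},\qquad b_k:=\delta/\varepsilon-D_k,\qquad\Phi_k:=a_k^{-1}e^{D_k|\zeta|}\hat\varphi_k.$$

Thus $\|\Phi_k\|\le1$. Let $m_v(\zeta):=(1-\zeta^2)e^{-v|\zeta|}$. By (2), $|m_v(\zeta)|\le e^{-(v-c_*)|\zeta|}$.

**Proposition 4.1.** *Assume (a) and (b). If $B$ is large and $\varepsilon$ is small, the construction is well defined. The following holds for $k\le\bar k$, with constants independent of $B$.*

*(i) The function $q_k$ is holomorphic on $\Sigma(D_k)$, and $|w_k|_{D_k}\le Ca_k\le\frac12$. At near points of this strip, $|q_k|\le C$.*

*(ii) Let $0<\theta\le\frac14$ and $E\subset\mathbb R$. Suppose that for all $\zeta\in E$ and $j<k$,*
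$$e^{-v_j|\zeta|}\prod_{j<i<k}|m_{v_i}(\zeta)|\le Me^{-\theta(k-j)|\zeta|}.$$
*Then $\|1_E\Phi_k\|\le C_\theta Ma_k$. In particular, $\|1_{[-1,1]}\Phi_k\|\le\frac12$.*

*(iii) If $k<\bar k$, then $v_k\le c_*+Ca_k\le1$. Also, for $\frac14\le v\le1$,*
$$\big\|a_{k+1}^{-1}e^{(D_k-v)|\zeta|}\hat\varphi_{k+1}-m_v\Phi_k\big\|\le Ca_k. \tag{7}$$

### 4.2 Almost Monotonicity of the Speed

The errors in (7) are not summable in $k$, but their squares are. The next lemma shows that only the squares can slow the front down.

**Lemma 4.1.** *Let $B$ be large. Suppose $1\le k<\bar k$, $v_{k-1}>\frac14$ and $v_k\ge0.6$. Then*
$$v_j\ge v_k-C(B+k)^{-1/2}\qquad\text{for all }k\le j<\bar k.$$

*Proof.* Call $j$ *saturated* if $\|\Phi_j\|=1$. By the maximality of $D_j$, this holds whenever $v_{j-1}>\frac14$. For saturated $j$, put $n_j(v):=\|m_v\Phi_j\|^2$. This function is strictly decreasing, and $n_j(c_*)\le1$. By Proposition 4.1(ii),

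$$n_j'(v)=-2\int|\zeta|\,m_v^2|\Phi_j|^2\le-2\big(n_j(v)-\tfrac14\big)\le-1\quad\text{wherever }n_j(v)\ge\tfrac34. \tag{8}$$

Consequently, if $v\ge\frac12$ and $n_j(v)\ge1-t$ with $0\le t\le\frac14$, then $n_j(\gamma_j)=1$ for a unique $\gamma_j\in[v-t,c_*]$.

The indices $k$ and $k+1$ are saturated. So (7) gives $n_k(v_k)\ge1-Ca_k$, and hence $\gamma_k\ge v_k-Ca_k$.

Now let $j<\bar k$ be saturated, with $\gamma_j\ge\frac12$. Apply (7) and (8) at $v=\gamma_j\pm C'a_j$, with $C'$ a large constant. This gives $|v_j-\gamma_j|\le C'a_j$. Thus $j+1$ is saturated, and
$$\Phi_{j+1}=m\Phi_j+\mathcal E,\qquad m:=m_{\gamma_j},\qquad\|\mathcal E\|\le Ca_j.$$
Since $\int(m^2-1)|\Phi_j|^2=0$, we have
$$\int(m^2-1)m^2|\Phi_j|^2=\int(m^2-1)^2|\Phi_j|^2=:V.$$
The multiplier $m$ is bounded, so Cauchy–Schwarz yields
$$n_{j+1}(\gamma_j)-1=\int(m^2-1)|m\Phi_j+\mathcal E|^2\ge V-C\sqrt V\,\|\mathcal E\|-\|\mathcal E\|^2\ge-Ca_j^2.$$
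Therefore $\gamma_{j+1}\ge\gamma_j-Ca_j^2$.

Finally, $\sum_{j\ge k}a_j^2\le C(B+k)^{-1/2}$. For large $B$ the condition $\gamma_j\ge\frac12$ therefore persists, and the lemma follows by induction. ∎

We now fix $B$. Proposition 3.1 shows that the front gets close to speed $c_*$ within a bounded number of steps. Lemma 4.1 keeps it there.

**Proposition 4.2.** *Under Assumption 2.1, for every $\theta>0$ there is $K$ such that, for all small $\varepsilon$,*
$$|v_k-c_*|\le\theta\qquad\text{for }K\le k<\bar k.$$
*In particular, $\varepsilon\bar k\to\delta/c_*$.*

### 4.3 Loss of Convexity

It remains to exclude that the wave saturates while the Hessian stays positive. We reduce this to a periodic problem.

**Lemma 4.2.** *Let $U_0$ be positive, real-analytic and nonconstant, with period $2\pi/\zeta_*$ and mean one. Set $U_{k+1}=U_k+(\log U_k)''$. Then there are $k\ge1$ and $x\in\mathbb R$ such that $U_0,\dots,U_{k-1}$ are analytic and positive near $x$, and $U_k(x)<0$.*

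**Proposition 4.3.** *Under Assumption 2.1, every sequence $\varepsilon\to0$ has a subsequence along which $N\le\bar k+C\log(1/\varepsilon)$ and*
$$|\psi_k'(y)-y|\le C\varepsilon\big(|y|+\log(1/\varepsilon)\big)\qquad\text{for all }y\in\mathbb R,\ k<N.$$

*Proof of Theorem 2.1.* Proposition 4.1(i) gives $N>\bar k$. Summing the speed bound in Proposition 4.1(iii) gives $\bar k\ge\delta/(c_*\varepsilon)-C\varepsilon^{-1/4}$. This proves the lower bound without (c). The upper bound and the statement about $W_2$ follow from Propositions 4.2 and 4.3. ∎

## 5 Applications

### 5.1 Regret Bounds

The KL divergence is lower semicontinuous under weak convergence. Theorem 2.1 therefore has the following consequence.

**Corollary 5.1.** *Under Assumption 2.1,*
$$\liminf_{\eta\to0}\ \min_{k<N(\eta)}KL(\rho_k|\mu)\ge KL(\nu|\mu)>0.$$

So the regret against $\mu$ grows at least linearly for as long as the iteration exists.

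The $O(\sqrt T)$ regret bound of [5, Theorem 4.2] asks for $T$ strongly convex iterates with $\eta=T^{-1/2}$. For our targets and initialization, only $(\delta/c_*+o(1))T^{1/4}$ are available. The last-iterate bound of [5, Theorem 4.4(ii)] takes $\eta\asymp T^{-1}\log T$, and then the lifespan is of order $\sqrt{T/\log T}$. Those conditional theorems are not contradicted, but their hypotheses fail here for every large $T$.

### 5.2 Higher Dimensions

**Corollary 5.2.** *Let $\nu=\mathcal N(0,I_d)$ and $\psi_0=|y|^2/2$. Suppose that, in some orthonormal basis, $\mu$ is a product of Gaussian factors and at least one factor satisfying Assumption 2.1. Then $\sqrt\eta\,N(\eta)\to\delta_{\min}/c_*$, where $\delta_{\min}$ is the smallest $\delta$ among the non-Gaussian factors. In particular, let $\mu=t\,\mathcal N(m_1,\sigma^2I_d)+(1-t)\,\mathcal N(m_2,\sigma^2I_d)$ with $0<t<1$ and $m_1\ne m_2$. Then*
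$$N(\eta)\sim\frac{\pi\sigma^2}{c_*\,|m_1-m_2|\,\sqrt\eta}.$$

*Proof.* Iteration (1) commutes with rotations. It also preserves sums of functions of single coordinates, so the lifespan is the minimum over the factors. On a Gaussian factor with variance $\sigma^2$, the Hessian is a constant $h_k$ with $h_{k+1}=h_k+\eta(1-h_k^2/\sigma^2)$. For small $\eta$ it stays between $1$ and $\sigma$ forever. Now apply Theorem 2.1 and Proposition 2.1. ∎

## Discussion and Future Work

For the targets considered here, small constant steps do not keep (1) among Brenier potentials for any fixed positive time. Our results leave several cases open.

1. **Other step-sizes.** We treat constant steps tending to zero. The schedule $\eta_k\asymp1/k$ of [5, Theorem 4.3] is not covered.
2. **Other singularities.** Lemma 3.1(i) uses the simplicity of the zero. Multiple zeros and poles lead to different inner recursions, and zero-free targets need another argument.
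3. **Non-product targets.** The zeros then form a hypersurface in $\mathbb C^d$. We expect its distance to $\mathbb R^d$ to replace $\delta$, but we have not proved this.
4. **Smoothed updates.** The neural algorithms of [5] replace the exact update by a fitted one, so our theorem does not apply to them. It does suggest that their stability depends on how the fit damps frequencies of order $\eta^{-1/2}$.

## Appendix

### A Proofs for Section 2

*Proof of Proposition 2.1.* A finite Gaussian mixture is entire of order at most two. If it has no zero, Hadamard's factorization theorem makes it the exponential of a quadratic. This proves (a).

Let $x\to+\infty$. On the disc $|y-x|\le x/2$ we have $\operatorname{Re}y^2\ge|y|^2/2$ and $\operatorname{Re}y\ge x/2$. Hence one component dominates the others uniformly: among those of largest variance, it is the one with the largest mean. So $f$ is a fixed quadratic plus $o(1)$ on the disc, and Cauchy's estimates give (b) with $\kappa=\frac14$. The case $x\to-\infty$ is the same.

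Write $p=tp_1+(1-t)p_2$, where $p_1$ is one Gaussian component. A multiple zero requires $-t/(1-t)$ to be a critical value of the nonconstant entire function $p_2/p_1$. There are at most countably many such values.

For two components with a common variance, $p(y)=0$ exactly when $e^{(m_1-m_2)y/\sigma^2}$ equals a certain negative number. These zeros are simple, and their imaginary parts are the odd multiples of $\pi\sigma^2/|m_1-m_2|$. ∎

*Proof of Lemma 2.1.* (i) We use the variable $y$. Put $\tau_k=\psi_k'$ and $\omega_k=\tau_k'-1$. Then
$$\begin{aligned}\tau_{k+1}-\tau_k&=\varepsilon^2\big[(\log(1+\omega_k))'+g'-f'(\tau_k)(1+\omega_k)\big],\\ \omega_{k+1}-\omega_k&=\varepsilon^2\big[(\log(1+\omega_k))''-(f'(\tau_k)\omega_k)'+g''-f''(\tau_k)(1+\omega_k)\big].\end{aligned}$$
Let $L=4\delta+1$ and $k\le L/\varepsilon$. Fix a real $x$ with $|x|\ge R$, and put $s=\kappa|x|\varepsilon/(4L)$. Let $\mathbb D_j$ be the disc with center $x$ and radius $\kappa|x|/2-js$.

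Suppose that for every $j<k$, $\tau_j$ is holomorphic on $\mathbb D_j$, with $|\omega_j|\le A\varepsilon\le\frac12$ and $|\tau_j-y|\le\kappa|x|/2$. Sum the recursions and apply Cauchy's estimate to the $j$-th term with margin $(k-j)s$. On $\mathbb D_k$ we obtain
$$|\omega_k|\le\varepsilon^2\sum_{j<k}\Big[\frac{4A\varepsilon}{(k-j)^2s^2}+\frac{C_0|x|A\varepsilon}{(k-j)s}+C\Big]\le CA\varepsilon\Big(\frac1{R^2}+\varepsilon\log\frac1\varepsilon\Big)+C\varepsilon,$$
$$|\tau_k-y|\le C\varepsilon\big(A/|x|+|x|\big).$$
Here $C$ does not depend on $A$ or $R$. Taking $A=2C$, then $R$ large and $\varepsilon$ small, closes the induction.

Each $\mathbb D_k$ has radius at least $\kappa|x|/4$, and $(g-f\circ\tau_k)'=O(|x|)$ on it. Enlarge $R$ so that $\kappa R>8\delta$. Cauchy's estimates with margin $\kappa|x|/8$, followed by rescaling, give (i).

(ii) The point $\varepsilon(z+q_k)$ lies in the rectangle $|\operatorname{Re}y|\le R+\delta$, $|\operatorname{Im}y|<\delta$. Its distance from $\mathcal Z$ is at least $\varepsilon d/2$. On this rectangle, $|f^{(i)}(y)|\le C\operatorname{dist}(y,\mathcal Z)^{-i}$ for $i=1,2,3$. Also $\varepsilon\le C/d$ at near points. The chain rule gives the claim. ∎

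### B Proofs for Section 3

*Proof of Lemma 3.1(i).* We have $(z+\mathsf q_k)(1+\mathsf q_k')=z(1-S_k)$, where
$$S_k=\sum_n2n\,c_{k,n}z^{-2n-2}-\mathsf q_k\mathsf q_k'/z.$$
Thus (6) reads $\mathsf q_{k+1}=\mathsf q_k+1/z-S_k'/(1-S_k)$. If $\mathsf q_k$ has nonnegative coefficients in powers of $1/z$, then so do $S_k$, $-S_k'$ and $\mathsf q_{k+1}$.

Put $d_{k,n}=c_{k,n}/(2n)!$. Discarding nonnegative terms gives
$$d_{k+1,n+1}\ge d_{k,n+1}+\frac{2n}{2n+1}\,d_{k,n}.$$
Since $S_1=z^{-4}$, we have $d_{2,2}=1/6$. Hence
$$d_{k+2,n+2}\ge\frac16\binom kn\prod_{j=2}^{n+1}\frac{2j}{2j+1}\ge\frac1{3(n+2)}\binom kn.$$
Summing over $n$ gives $P_{k+2}(1)\ge2^k/\big(3(k+2)(2k+5)\big)$. ∎

*Proof of Lemma 3.1(ii).* Define
$$\beta(\sigma):=\sup\Big\{\sum_j\log|1+t_j^2\sigma^2|:\ \text{finitely many }t_j\ge0,\ \sum_jt_j\le1\Big\}.$$
Then $0\le\beta\le|\sigma|^2$. Along each ray from the origin, $\beta$ is nondecreasing and superadditive.

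*Step 1: $\log|P_k|\le k\beta+o(k)$ uniformly on $|\sigma|\le4$.* The Borel transform turns $\partial_z$ into multiplication by $-\sigma$, and products into convolutions along $[0,\sigma]$. So (6) gives
$$Q_k=\sum_{j<k}(1+\sigma^2)^{k-1-j}(1-\sigma G_j),$$
where $G_j$ is the Borel transform of $\log(1+\mathsf q_j')-\mathsf q_j'+\log(1+\mathsf q_j/z)$.

Fix $\theta\in(0,1)$ and a ray. Put $h_k=h+\theta k$, with $h$ to be chosen. On the part of the ray with $|\sigma|\le4$, define
$$[Q]_k:=\int|Q(\sigma)|\,e^{-k\beta(\sigma)-h_k|\sigma|}\,|d\sigma|.$$
By superadditivity, this norm is submultiplicative under convolution. Also $[1]_k\le1/h_k$.

Put $x_k=[\sigma Q_k]_k$, $y_k=[Q_k]_k/h_k$ and $\alpha=\theta^2/10$. Suppose $x_j\le\alpha$ and $y_j\le\alpha^2$ for all $j<k$. Expanding the logarithms gives $[G_j]_j\le3\alpha^2$. Now use $|1+\sigma^2|\le e^\beta$, and $\sup_{r>0}r^ie^{-\theta(k-j)r}\le(\theta(k-j))^{-i}$ for $i=1,2$. We obtain
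$$x_k\le\frac k{h_k^2}+\frac{5\alpha^2}{\theta^2},\qquad y_k\le\frac k{h_k^2}+\frac{3\alpha^2(1+\log k)}{\theta h_k}.$$
If $h$ is large, depending only on $\theta$, the induction closes. It follows that $|P_k(\sigma)|\le h_ke^{k\beta(\sigma)+4h_k}$. Since $\theta$ is arbitrary, Step 1 is proved.

*Step 2: computation of $\beta$.* Write $\sigma^2=\omega|\sigma|^2$ with $|\omega|=1$. Only lengths $s=t_j|\sigma|>0$ with $|1+\omega s^2|>1$ contribute to the supremum. This condition means $s^2>-2\operatorname{Re}\omega$. On that range, $|1+\omega s^2|$ increases with $s$.

Take two such lengths $s,t$ with $s+t\le2$, so that $st\le1$. Consider
$$\bar\omega(1+\omega s^2)(1+\omega t^2)=\bar\omega+s^2+t^2+\omega s^2t^2.$$
Its imaginary part has modulus at most $|\operatorname{Im}\omega|$. Its real part lies in $[0,\operatorname{Re}\omega+(s+t)^2]$. Hence
$$|1+\omega s^2|\,|1+\omega t^2|\le|1+\omega(s+t)^2|. \tag{9}$$
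Merging lengths repeatedly gives $\beta(\sigma)=\log^+|1+\sigma^2|$ for $|\sigma|\le2$. In particular, $\beta(i)=0$.

Next let $|\sigma|\le4$, with $\omega$ close to $-1$. Every contributing length exceeds $1.4$, so there are at most two. For $s,t\ge1.4$ and $r=s+t\le4$,
$$(s^2-1)(t^2-1)=(1+st)^2-r^2\le(r^2/4-1)^2<r^2-1.$$
So (9) is strict at $\omega=-1$. By compactness it persists for $|\omega+1|<\theta_0$, for some $\theta_0>0$. Therefore $\beta=\log|1+\sigma^2|$ on
$$\mathcal U:=\{|1+\sigma^2|>1\}\cap\big(\{|\sigma|<2\}\cup\{|\sigma|<4,\ |\omega+1|<\theta_0\}\big).$$
This open set is connected, because each of its points is joined radially within it to the annulus $\sqrt2<|\sigma|<2$. ∎

*Proof of Proposition 3.1.* Let $I=i[\zeta_*-\theta,\zeta_*]$ with $\theta$ small. By the two-constants theorem [10, Section 4.3], there is $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ on $\mathcal U$ satisfies
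$$|F(1)|\le(\sup_I|F|)^\vartheta\,(\sup_{\mathcal U}|F|)^{1-\vartheta}.$$
Apply this to $F=P_k/(1+\sigma^2)^k$. Lemma 3.1 gives
$$\sup_I|P_k|\ge\big((\zeta_*-\theta)^2-1\big)^ke^{-o(k)}. \tag{10}$$

On the other hand, $\mathsf q_k''=O(|z|^{-3})$ at infinity. For $\zeta>0$ and $t>b$, closing the contour upward shows that
$$-\zeta^2Q_k(i\zeta)=\frac{e^{t\zeta}}{2\pi i}\int_{\mathbb R}\mathsf q_k''(x-it)e^{i\zeta x}dx.$$
By Plancherel's theorem, $\zeta^2Q_k(i\zeta)e^{-b\zeta}$ has norm at most one in $L^2(0,\infty)$. Hence
$$\sup_I|P_k|\le|P_k(i)|+2e^{b\zeta_*}\le e^{o(k)}+2e^{b\zeta_*}.$$
Compare this with (10), and recall that $\log(\zeta_*^2-1)=c_*\zeta_*$. Taking $\theta$ small gives $b\ge ck$ for large $k$. ∎

### C Proofs for Section 4

*Proof of Proposition 4.1.* Splitting each sum at $j=k/2$ gives, uniformly in $B\ge1$,
$$\sum_{j<k}\frac{a_j}{(k-j)^{1/2}}\le C,\quad\sum_{j<k}\frac{a_j}{k-j}\le\frac C{(B+k)^{1/2}},\quad\sum_{j<k}\frac{a_j}{(k-j)^{3/2}}\le Ca_k,\quad\sum_{j<k}\frac{a_j^2}{(k-j)^2}\le Ca_k^2. \tag{11}$$

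We argue by induction. Suppose $D_0,\dots,D_k$ are defined, with speeds in $[\frac14,1]$. Suppose also that for each $j\le k$:

- $q_j$ is holomorphic on $\Sigma(D_j)$, with $\|\varphi_j\|_{D_j}\le a_j$ and $|w_j|_{D_j}\le\frac12$;
- $|q_j|\le B/2$ at the near points of $\Sigma(D_j)$.

This holds for $k=0$. Since $b_j\ge B+j/4$, Lemma 2.1(ii) applies at the near points of $\Sigma(D_j)$.

*Pointwise bounds.* Let $1\le n\le k+1$, and let $z$ be a near point of $\Sigma(D_{n-1}-\frac14)$. Then $d(z)\ge(B+n)/4$. Also, $z$ lies at distance at least $(n-j)/4$ from the boundary of $\Sigma(D_j)$ for each $j<n$. By (4),
$$q_n=\sum_{j<n}(\varphi_j/u_j+H_j'),\qquad w_n=\sum_{j<n}\big((\varphi_j/u_j)'+H_j''\big).$$
Using (3), Lemma 2.1(ii) and (11), we get
$$|q_n(z)|\le C+\frac{Cn}{B+n}\le C,\qquad|w_n(z)|\le Ca_n+\frac{Cn}{(B+n)^2}+\frac C{B+n}\le Ca_n.$$
At far points, $|w_n|\le C\varepsilon\le Ca_n$. This proves (i). For large $B$ it also gives the pointwise induction hypotheses at step $k+1$.

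*The error term.* Let $j\le k$ and $0<s\le D_j$. On each horizontal line in $\Sigma(D_j-s)$, the $L^2$ norm of $d^{-3}$ is at most $C(b_j+s)^{-5/2}$. The far points contribute at most $C\varepsilon^{5/2}\le C(b_j+s)^{-5/2}$ to the norm of $H_j'''$. So (3), (5) and Lemma 2.1 give
$$\|e_j\|_{D_j-s}\le C\Big(\frac{a_j^2}{s^2}+\frac1{(b_j+s)^{5/2}}+\frac{a_j}{s(b_j+s)}\Big). \tag{12}$$

*Part (ii).* By (5), $\hat\varphi_k=\sum_{j<k}(1-\zeta^2)^{k-1-j}\hat e_j$. The hypothesis on $E$ therefore gives
$$a_k\|1_E\Phi_k\|\le M\sum_{j<k}\|e_j\|_{D_j-\theta(k-j)}.$$
Here $b_j+\theta(k-j)\ge\theta(B+k)$. By (11) and (12), the sum is at most $C_\theta a_k^2$. For $E=[-1,1]$ the hypothesis holds with $M=1$ and $\theta=\frac14$.

*Part (iii).* Taking $s=\frac14$ in (12) gives $\|e_k\|_{D_k-1/4}\le Ca_k^2$. Since $a_k/a_{k+1}=1+O(a_k)$, this proves (7). By (ii), for $t\ge0$,
$$\|m_{c_*+t}\Phi_k\|^2\le\tfrac14+\tfrac34e^{-2t}.$$
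Take $t=C'a_k$ with $C'$ a large constant. Then (7) gives $\|\varphi_{k+1}\|_{D_k-c_*-t}\le a_{k+1}$. So $D_{k+1}$ exists and $v_k\le c_*+C'a_k\le1$, which completes the induction. ∎

*Proof of Proposition 4.2.* Let $y_0$ be a simple zero with $\operatorname{Im}y_0=\delta$. Fix $K$, and take a sequence $\varepsilon\to0$ along which $b_K\to b\in[B,B+K]$.

We have $\varepsilon f'(y_0+\varepsilon z)\to-1/z$ locally uniformly for $z\ne0$. By induction on $k\le K$,
$$q_k(y_0/\varepsilon+z)\to\mathsf q_k(z)\qquad\text{locally uniformly on }\{\operatorname{Im}z<-b\}.$$
Indeed, Proposition 4.1(i) keeps both denominators in the limiting recursion away from zero. By Fatou's lemma, $b$ satisfies the hypotheses of Proposition 3.1. Hence $\liminf_{\varepsilon\to0}b_K\ge c_*K-o(K)$ as $K\to\infty$.

Since $b_K=B+\sum_{k<K}v_k$, it follows that
$$\limsup_{\varepsilon\to0}\sum_{k<K}(c_*+Ca_k-v_k)=o(K).$$
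The terms are nonnegative by Proposition 4.1(iii). We may assume $\theta<0.1$. For large $K$ and small $\varepsilon$, two consecutive indices in $[K/2,K)$ must then have speeds at least $c_*-\theta/2$. Lemma 4.1 gives $v_j\ge c_*-\theta$ for all $K\le j<\bar k$. The upper bound on $v_j$ is Proposition 4.1(iii). ∎

*Proof of Lemma 4.2.* Let $\ell=2\pi/\zeta_*<2\pi/3$. Suppose that every $U_k$ is positive. Each then has mean one.

The $\ell$-periodic function equal to $G(x)=x(\ell-x)/(2\ell)$ on $[0,\ell]$ is a Green function for $\partial^2$, and $0\le G\le\ell/8$. Writing a bar for the mean, we get
$$\log U_k-\overline{\log U_k}=G*(U_{k+1}-U_k)\le\ell^2/8.$$
Jensen's inequality gives $\overline{\log U_k}\le0$. Thus $U_k\le e^{\ell^2/8}<2$ for all $k$.

The exponential is $2$-Lipschitz on $(-\infty,\log2]$. By Wirtinger's inequality on one period,
$$\|U_{k+1}-U_k\|_{L^2}\ge\zeta_*^2\,\big\|\log U_k-\overline{\log U_k}\big\|_{L^2}\ge\tfrac92\,\|U_k-1\|_{L^2}.$$
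So $\|U_k-1\|_{L^2}$ grows at least like $(7/2)^k$, which contradicts $0<U_k<2$.

Hence there is a first $k$ with $\min U_k\le0$. If the minimum is negative, we are done. Otherwise $U_k$ has an isolated zero of finite order at some $x_0$. Then $(\log U_k)''\to-\infty$ as $x\to x_0$, so $U_{k+1}(x)<0$ for nearby $x\ne x_0$. ∎

*Proof of Proposition 4.3.*

*Step 1: two linear estimates.* For $c>0$, let
$$\lambda(c):=\max_{\zeta\ge0}\big(\log|1-\zeta^2|-c\zeta\big).$$
As $c\uparrow c_*$, the maximizers tend to $\zeta_*$, so $\lambda(c)\sim(c_*-c)\zeta_*$. We can therefore fix $c<c_*$ and $\lambda_\pm$ such that
$$0<\lambda_-<(c_*-c)\zeta_*\le\lambda(c)<\lambda_+\le1.1\,\lambda_-.$$
A *band* is a set $\{||\zeta|-\zeta_*|\le r\}$ with $r>0$. Fix a band $J_0$ on which $\log|1-\zeta^2|-c|\zeta|>\lambda_-$. For $n\ge0$ we claim that
$$|(1+\partial^2)^nF|_D\le Ce^{\lambda_+n}|F|_{D+cn}\qquad(D>0,\ F\text{ holomorphic}), \tag{13}$$
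$$|F|_{cn+3}\le Ce^{-\lambda_-n}|(1+\partial^2)^nF|_0\qquad(F\in L^2,\ \operatorname{supp}\hat F\subset J_0). \tag{14}$$

A Fourier multiplier in the Sobolev space $H^1(\mathbb R)$ has an integrable kernel. It therefore acts on bounded functions, with norm at most a constant times its $H^1$ norm.

For (13), apply the multiplier $(1-\zeta^2)^n/\cosh(cn\zeta)$ to $\frac12[F(\cdot+icn)+F(\cdot-icn)]$. The result is $(1+\partial^2)^nF$. To check this identity for bounded $F$, replace $F$ by $Fe^{-tz^2}$ and let $t\downarrow0$.

For (14), use $\chi(\zeta)e^{-t\zeta}(1-\zeta^2)^{-n}$ with $|t|\le cn+3$. Here $\chi$ is a smooth cutoff equal to one on $J_0$ and supported close to it. In both cases, the strict inequalities defining $\lambda_\pm$ absorb the polynomial factors in $n$.

*Step 2: isolating the wave.* Put $n_\varepsilon=\lfloor1.3\log(1/\varepsilon)/\lambda_-\rfloor$. Then $e^{\lambda_-n_\varepsilon}\asymp\varepsilon^{-1.3}$ and $e^{\lambda_+n_\varepsilon}\le\varepsilon^{-1.43}$.

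Let $k_0\le\bar k$ be the first index with $D:=D_{k_0}\le cn_\varepsilon+3$. Then $D>cn_\varepsilon+2$ and $a_{k_0}\asymp\varepsilon^{3/4}$. By Proposition 4.2, the index $k_0$ is saturated.

Fix a band $J\subset J_0$. Below, only the constants written $C_J$ depend on $J$. Choose $0<\theta\le\frac18$ such that $\log|1-\zeta^2|\le(c_*-2\theta)|\zeta|$ off $J$. By Proposition 4.2, $|m_{v_i}|\le e^{-\theta|\zeta|}$ off $J$ for $i\ge K$. For $i<K$ we have $|m_{v_i}|\le Ce^{-\theta|\zeta|}$, since $v_i\ge\frac14$. So Proposition 4.1(ii) applies to the complement of $J$, with $M=C^K$.

Define $\ell_0$ by $\hat\ell_0=1_J\hat\varphi_{k_0}/(i\zeta)$, and put $s=w_{k_0}-\ell_0$. We obtain
$$|\ell_0|_D+|s|_D\le C\varepsilon^{3/4},\qquad\|s'\|_D\le C_J\varepsilon^{3/2}. \tag{15}$$

On some horizontal line in $\Sigma(D)$, the $L^2$ norm of $\varphi_{k_0}=\ell_0'+s'$ is at least $a_{k_0}/2$. By Lemma 2.1(i), the far points contribute $O(\varepsilon^{3/2})$. The near part of the line has length $2R/\varepsilon$. So $|\ell_0'|_D\ge\varepsilon^{5/4}/C$ for small $\varepsilon$. By Bernstein's inequality for band-limited functions, $|\ell_0|_D\ge\varepsilon^{5/4}/C$ as well.

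Put $\ell_j=(1+\partial^2)^j\ell_0$. By (14), $|\ell_{n_\varepsilon}|_0\ge\varepsilon^{-0.05}/C$. Fix a small $\alpha>0$, and let $n\le n_\varepsilon$ be the first index with $|\ell_n|_0\ge\alpha$. Bernstein's inequality gives $|\ell_{j+1}|_0\le C|\ell_j|_0$. Thus $|\ell_n|_0\le C\alpha$, and $n\to\infty$ as $\varepsilon\to0$.

For $0\le j\le n$, set
$$E_j:=c(n-j)+1\le D-1,\qquad\alpha_j:=\alpha e^{-\lambda_-(n-j)}.$$
By (14), $|\ell_j|_{E_j}\le C\alpha_j$.

*Step 3: the nonlinear remainder.* Write $w_{k_0+j}=s+\ell_j+r_j$, so that $r_0=0$. We prove by induction on $j\le n$ that $q_{k_0+j}$ is holomorphic on $\Sigma(E_j)$, that it is $O(1+j)$ at near points, and that
$$|r_j|_{E_j}\le t_j:=C_1\alpha_j^2+\varepsilon^{1.45}e^{\lambda_+j}. \tag{16}$$
The last term is at most $\varepsilon^{0.02}$. For small $\alpha$ and $\varepsilon$, (16) therefore implies $|w_{k_0+j}|_{E_j}\le\frac14$. The statements about $q$ at the next step then follow from (4), Cauchy's estimate and Lemma 2.1.

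The remainder satisfies $r_{j+1}=(1+\partial^2)r_j+F_j$, where
$$F_j=\Big[\log\Big(1+\frac{\ell_j+r_j}{1+s}\Big)-\ell_j-r_j\Big]''+\big(\log(1+s)\big)''+H_{k_0+j}''.$$
We bound the three terms in turn.

- The bracket is at most $C(\varepsilon^{3/4}+\alpha_j+t_j)(\alpha_j+t_j)$ on $\Sigma(E_j)$.
- The second term is at most $C_J\varepsilon^{3/2}$, by (3) and (15).
- Since $d(z)\asymp1/\varepsilon$ at near points of these strips, Lemma 2.1 gives $|H_{k_0+j}''|\le C\varepsilon^2+C\varepsilon|\varphi_{k_0+j}|$.

Cauchy's estimates now give
$$|F_j|_{E_j-c/2}\le C_J\varepsilon^{3/2}+C(\alpha_j^2+t_j^2).$$
The sequences $\alpha_j^2$ and $t_j^2$ increase at each step by a factor of at least $e^{2\lambda_-}>e^{\lambda_+}$. Summing the recursion with (13) yields
$$|r_j|_{E_j}\le C_J\varepsilon^{3/2}e^{\lambda_+j}+C_2(\alpha_j^2+t_j^2),$$
where $C_2$ is independent of $C_1$, $\alpha$ and $J$. Take $C_1=2C_2$. Then take $\alpha$ and $\varepsilon$ so small that $C_2t_j\le\frac12$ and $C_J\varepsilon^{0.05}\le\frac12$. This closes the induction, with $\alpha$ independent of $J$.

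*Step 4: a periodic limit.* Along the given sequence $\varepsilon\to0$, let $J$ shrink to $\{\pm\zeta_*\}$ slowly enough for Steps 2 and 3 to apply. Choose a real $x_\varepsilon$ with $|\ell_n(x_\varepsilon)|\ge\alpha/2$. By Montel's theorem, there is a subsequence along which, for every integer $k\le0$,
$$w_{k_0+n+k}(x_\varepsilon+\cdot)\to W_k,\qquad\ell_{n+k}(x_\varepsilon+\cdot)\to L_k$$
locally uniformly on $\Sigma(1-ck)$. The limits satisfy $W_{k+1}=W_k+(\log(1+W_k))''$ and
$$|W_k|_{1-ck}\le C\alpha e^{\lambda_-k},\qquad|W_k-L_k|_{1-ck}\le C_1\alpha^2e^{2\lambda_-k}. \tag{17}$$
Each $L_k$ is bounded on $\mathbb R$ and has spectrum in $\{\pm\zeta_*\}$, so it is a sinusoid. Since $|L_0(0)|\ge\alpha/2$, the function $W_0$ is nonconstant if $\alpha$ is small.

To prove that $W_k$ is periodic, put $\Delta_k=W_k(\cdot+2\pi/\zeta_*)-W_k$. By (17),
$$M:=\sup_{k\le0}e^{-2\lambda_-k}|\Delta_k|_{1-ck}<\infty.$$
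We have $\Delta_{k+1}=(1+\partial^2)\Delta_k+\Gamma_k''$, where $\Gamma_k$ is holomorphic and $|\Gamma_k|\le C\alpha|\Delta_k|$. Sum this recursion from an initial time tending to $-\infty$, using (13) and Cauchy's estimate. The initial term vanishes in the limit because $2\lambda_->\lambda_+$. What remains is $M\le C\alpha M$, so $M=0$ for small $\alpha$.

The mean of $W_k$ over a period does not depend on $k$. By (17), it is zero.

Now apply Lemma 4.2 to $U_0=1+W_0$, and let $k$ and $x$ be as in that lemma. By induction on $j\le k$, using (4) and Lemma 2.1,
$$u_{k_0+n+j}(x_\varepsilon+\cdot)\to U_j$$
uniformly on a complex neighborhood of $x$. Since $U_k(x)<0$, we conclude that along the subsequence, for small $\varepsilon$,
$$N\le k_0+n+k\le\bar k+C\log(1/\varepsilon). \tag{18}$$

*Step 5: the displacement.* Lemma 2.1(i) gives the required bound on $\psi_j'(y)-y$ at far points. At real near points, Proposition 4.1 and Step 3 give $|q_j|\le C\log(1/\varepsilon)$ for $j\le k_0+n$. By (18), only a bounded number of steps remains. It therefore suffices to show that a bound $|q_j|\le M=O(\log(1/\varepsilon))$ on $[-2R/\varepsilon,2R/\varepsilon]$ implies $|q_{j+1}|\le C(1+M)$ at real near points, whenever $j+1<N$.

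On that interval $|H_j|\le C$. Let $A=4M+A_0$, where $A_0$ is a large constant, and suppose that $q_{j+1}(z_0)\ge4A$ at a real near point $z_0$. Since $q_{j+1}'>-1$,
$$(\log u_j+H_j)'=q_{j+1}-q_j\ge A\qquad\text{on }[z_0,z_0+2A].$$
It follows that
$$\int_{z_0+A}^{z_0+2A}u_j\ge e^{A^2-C}\int_{z_0}^{z_0+A}u_j.$$
But $u_j=1+q_j'$ and $|q_j|\le A/4$, so both integrals lie in $[A/2,3A/2]$. This is a contradiction for large $A_0$. The case $q_{j+1}(z_0)\le-4A$ is symmetric. Since $\psi_j'(y)-y=\varepsilon q_j(y/\varepsilon)$, the proof is complete. ∎
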